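\documentclass[10pt,twocolumn,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathcal E}
\newcommand{\N}{\mathcal N}
\newcommand{\Q}{\mathcal Q}
\newcommand{\R}{\mathcal R}
\newcommand{\Ss}{\mathcal S}
\newcommand{\In}{\operatorname{In}}

\begin{document}

\title{Limits of Auxiliary Random Variables in Linear Programming
Bounds for Correlated Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Linear Programming (polymatroid) outer bound for networks with
correlated sources can be tightened by adding auxiliary random
variables. This paper shows how far this can go. On a fixed three-node
network, we construct sources for which the bound is loose by a factor
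$\Omega(n/\log n)$ for \emph{every} finite family of finite-valued
auxiliary variables, where $2^n$ is the alphabet size of the helper's
source. On any fixed network, $k$ auxiliary variables improve on the
cut-set bound by at most a factor doubly exponential in $k$. Doubly
exponential improvement does occur. For three binary sources involving an
event of probability $2^{-d}$, $\Theta(\log d)$ auxiliary variables are
necessary and sufficient to approximate the achievable region within a
factor of two. On these sources the gap left by binary partition
variables is unbounded in $d$.
\end{abstract}

\section{Introduction}

We start from a small coding problem. A helper observes a fair bit $Y$.
A receiver observes an independent bit $W$ with $\Pr(W=1)=2^{-d}$, and
wants the logical AND of the two. The helper cannot tell which of its
symbols matter, so it must send one bit per symbol however large $d$ is.
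Yet as $d$ grows, all joint entropies approach those of a problem in
which nothing has to be sent. A bound that sees only these entropies is
therefore very loose.

Thakor, Chan and Grant proposed to describe the sources better through
the entropies of auxiliary random variables \cite{TCG11}. They proved
that the binary partition variables of a random vector identify its
distribution, up to relabelling, among distributions whose support is no
larger \cite{TCG16,TCG17}. They derived a computable outer bound from
these variables, and asked how the number of auxiliary variables trades
against the quality of the description \cite{TCG16}. Our question is:
\emph{How close to the achievable region can auxiliary variables bring the
Linear Programming (LP) bound, and how many of them does it take?} We
first recall the setting.

A network is a directed acyclic graph with a nonempty set $\E$ of
noiseless links. The sources $(Y_s,s\in\Ss)$ are correlated, and i.i.d.\
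over time. Each is available at some nodes and demanded at others. A
tuple $\mathbf C=(C_e\ge0:e\in\E)$ is achievable if, for every $\eta>0$,
there are arbitrarily long block codes with rate at most $C_e+\eta$ on
each link $e$ and error probability at most $\eta$. These tuples form the
region $\R$. Let $U_e$ denote the message on link $e$. Let $\In(u)$
consist of the sources available at node $u$ and the messages entering
$u$.

All alphabets are finite, logarithms have base two, and $h_b$ is the
binary entropy function. A polymatroid $h$ is a monotone submodular set
function with $h(\emptyset)=0$. We form $h(\cdot|\cdot)$ and
$I_h(\cdot\,;\cdot)$ from $h$ as for entropies.

\begin{theorem}[LP bound \cite{TCG11,TCG16}]\label{thm:lp}
Let $K=(K_1,\ldots,K_k)$ be jointly distributed with the sources. Let
$\R'(K)$ be the set of $\mathbf C$ for which some polymatroid $h$ on the
sources, auxiliary variables and messages satisfies
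\begin{align}
h(\A)&=H(\A),\label{eq:match}\\
h(U_e|\In(u))&=0 &&\text{if $e$ leaves $u$},\label{eq:enc}\\
h(Y_s|\In(u))&=0 &&\text{if $u$ demands $Y_s$},\label{eq:dec}\\
h(U_e)&\le C_e &&\text{for all $e\in\E$},\label{eq:cap}
\end{align}
where $\A$ ranges over all sets of sources and auxiliary variables. Then
$\R\subseteq\R'(K)$.
\end{theorem}

We measure the quality of $K$ by the \emph{gap}
\[
\gamma(K)\triangleq\inf\{\lambda\ge1:\lambda\R'(K)\subseteq\R\}.
\]

\begin{remark}
Throughout, $h$ ranges over all polymatroids, as in the computable bound
of \cite{TCG16}. Our negative results are not claimed for the variant in
which $h$ must be almost entropic.
\end{remark}

Auxiliary variables strictly improve some outer bounds
\cite{TCG11,GYJ13}. For independent sources, the LP bound is known to be
loose on specially built networks \cite{DFZ07,CG08}. In that case,
however, the gap never exceeds $|\Ss|$, because the sources can be
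multicast separately. In a related direction, \cite{MR26} finds pairs of
random variables whose mutual information is not extractable, although no
two auxiliary variables reveal this through a large violation of the
Ingleton inequality. We know of no earlier result giving an unbounded gap
on a fixed network for all choices of $K$, or determining the order of
the number of variables needed for a given gap.

\section{Main results}

Our examples use the following \emph{helper network}. There are three
sources $Y$, $X$ and $W$, available at nodes $1$, $2$ and $3$
respectively, and $X$ is a function of $(Y,W)$. Node $3$ demands $X$. For
$i=1,2$, a link of capacity $C_i$ carries the message $U_i$ from node $i$
to node $3$. When $C_2=0$, this is the function computation problem of
\cite{OR01}.

\subsection{Any Number of Auxiliary Variables}

\begin{theorem}[Unbounded gap]\label{thm:gap}
Let $n=4p$ for an odd prime $p$, and let $0<\theta\le1/2$. There are
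sources for the helper network, with $Y$ uniform on $\{\pm1\}^n$, $X$
binary and $H(X|W)=1-\theta$, such that:
\begin{enumerate}
\item For every $K$, the region $\R'(K)$ contains all $(C_1,C_2)$ with
\[
C_1+C_2\ge H(X|W)+\theta\log n .
\]
\item Every achievable pair with $C_2\le2^{-4n}$ satisfies
\[
C_1\ge\theta(0.18n-4).
\]
\end{enumerate}
In particular, for $\theta=1/2$ and every $K$,
\[
\gamma(K)\ge\frac{0.18n-4}{1+\log n}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:gap}.
\end{IEEEproof}

The theorem covers the binary partition variables and every other family
that identifies the distribution. The obstacle is that a \emph{quantum}
message satisfies \eqref{eq:match}--\eqref{eq:dec} for all choices of $K$
at once.

The ingredients have precedents. That basic entropy arguments survive
quantum side information underlies information causality \cite{Paw09}.
Beigi and Gohari showed that conditioning on a quantum register is
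strictly richer than classical conditioning \cite{BG14}. Orthogonal sign
vectors give exponential quantum savings in zero-error communication
\cite{BCW98,BBLPS15}. Here these ideas yield a limit on the classical LP
bound that is uniform in $K$.

\begin{remark}
With $\theta=\eta/\log n$, no choice of $K$ improves the cut-set bound
$C_1+C_2\ge H(X|W)$ by more than $\eta$ bits, while the capacity that the
helper needs at $C_2=0$ tends to infinity with $n$.
\end{remark}

\begin{remark}
Suppose $Y$ has at most $2^n$ values, $X$ is binary and $H(X|W)\ge1/2$.
Every point of $\R'(K)$ has a coordinate of at least $1/4$, and both
$(n,0)$ and $(0,1)$ are achievable. Hence $\gamma(K)\le4n$. Within this
class, Theorem \ref{thm:gap} is optimal up to a factor $O(\log n)$.
\end{remark}

\subsection{A Given Number of Auxiliary Variables}

For a set $\Q$ of nodes, let $Y_{\Q}$ denote the sources available
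somewhere in $\Q$. The cut-set region $\R_{\rm cut}$ consists of all
$\mathbf C$ such that
\begin{equation}\label{eq:cut}
H(Y_s|Y_{\Q})\le\sum_{e\text{ enters }\Q}C_e
\end{equation}
whenever a node of $\Q$ demands $Y_s$. For the helper network this
reduces to $C_1+C_2\ge H(X|W)$.

\begin{theorem}[Limit for $k$ variables]\label{thm:k}
For any network, any sources and any $K=(K_1,\ldots,K_k)$,
\[
\Lambda\,\R_{\rm cut}\subseteq\R'(K),\quad\text{where }
\Lambda=|\E|\,2^{2^{k+|\Ss|+1}} .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:k}.
\end{IEEEproof}

The factor $\Lambda$ does not depend on any alphabet size. Although it
grows very quickly, the opening example shows that both exponentials are
needed.

\begin{theorem}[Binary sources]\label{thm:and}
In the helper network, let $Y$ be uniform on $\{\pm1\}$, and let $W$ be
an independent bit with $\Pr(W=1)=2^{-d}$ for an integer $d\ge1$. Let $X$
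be the indicator of $\{Y=W=1\}$. For every $0<\eta\le1/2$, there is a
family $K$ of $O(\log(d/\eta))$ auxiliary variables such that every point
of $\R'(K)$ satisfies
\[
C_1+2^dC_2\ge1-\eta .
\]
The implied constant is absolute.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:and}.
\end{IEEEproof}

\subsection{Application: The Tradeoff Between Number and Quality}

\begin{corollary}\label{cor}
For the sources of Theorem \ref{thm:and}:
\begin{enumerate}
\item Every family of $k$ auxiliary variables has
$\gamma(K)\ge2^{\,d-1-2^{k+4}}$.
\item Some family of $O(\log(d/\eta))$ auxiliary variables has
$\gamma(K)\le1/(1-\eta)$.
\end{enumerate}
Hence, as $d\to\infty$, the least number of auxiliary variables giving
$\gamma(K)\le2$ is $\Theta(\log d)$.
\end{corollary}
\begin{IEEEproof}
The pair $(1,0)$ is achievable by sending $Y$, and $(0,2^{-d})$ by
Slepian--Wolf coding of $X$. Time sharing, together with Theorems
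\ref{thm:lp} and \ref{thm:and}, gives
$\R=\{\mathbf C:C_1+2^dC_2\ge1\}$ and proves 2). Since
$(2^{-d},0)\in\R_{\rm cut}$, Theorem \ref{thm:k} with $|\E|=2$ and
$|\Ss|=3$ proves 1).
\end{IEEEproof}

These sources have a support of size four, and so have seven binary
partition variables. The computable bound of \cite[Corollary 1]{TCG16}
uses only these seven and copies of them. Its gap is therefore at least
$2^{d-2049}$, whereas other auxiliary variables make the gap arbitrarily
close to one. In particular, no number of auxiliary variables depending
only on the source alphabets guarantees a constant fraction of the best
LP bound.

\section{Conclusion}

Describing a distribution by entropies and bounding a network by
polymatroids turn out to be very different tasks. For some sources the LP
bound stays far from the achievable region whatever auxiliary variables
are used. For others it becomes arbitrarily accurate, and we found the
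order of the number of variables needed for a factor of two in one such
family. Several questions remain. Can the factor $\log n$ be removed from
Theorem \ref{thm:gap}? Does the gap persist when finitely many
non-Shannon inequalities are added? For which sources can the gap be made
arbitrarily close to one?

\begin{thebibliography}{99}
\bibitem{TCG11} S.~Thakor, T.~Chan and A.~Grant, ``Bounds for network
information flow with correlated sources,'' in \emph{Australian Commun.
Theory Workshop}, 2011.
\bibitem{TCG16} S.~Thakor, T.~Chan and A.~Grant, ``Characterising
probability distributions via entropies,'' arXiv:1602.03618, 2016.
\bibitem{TCG17} S.~Thakor, T.~Chan and A.~Grant, ``Capacity bounds for
networks with correlated sources and characterisation of distributions by
entropies,'' arXiv:1607.02822, 2016.
\bibitem{GYJ13} A.~Gohari, S.~Yang and S.~Jaggi, ``Beyond the cut-set
bound: Uncertainty computations in network coding with correlated
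sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{DFZ07} R.~Dougherty, C.~Freiling and K.~Zeger, ``Networks,
matroids, and non-Shannon information inequalities,'' \emph{IEEE Trans.
Inf. Theory}, vol.~53, 2007.
\bibitem{CG08} T.~Chan and A.~Grant, ``Dualities between entropy
functions and network codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~54,
2008.
\bibitem{MR26} R.~Matveev and A.~Romashchenko, ``Spectral conditions for
the Ingleton inequality,'' arXiv:2602.16536, 2026.
\bibitem{OR01} A.~Orlitsky and J.~R.~Roche, ``Coding for computing,''
\emph{IEEE Trans. Inf. Theory}, vol.~47, 2001.
\bibitem{Paw09} M.~Paw{\l}owski \emph{et al.}, ``Information causality as
a physical principle,'' \emph{Nature}, vol.~461, 2009.
\bibitem{BG14} S.~Beigi and A.~Gohari, ``On dimension bounds for
auxiliary quantum systems,'' arXiv:1207.3911.
\bibitem{BCW98} H.~Buhrman, R.~Cleve and A.~Wigderson, ``Quantum vs.\
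classical communication and computation,'' in \emph{Proc. STOC}, 1998.
\bibitem{BBLPS15} J.~Bri\"et, H.~Buhrman, M.~Laurent, T.~Piovesan and
G.~Scarpa, ``Entanglement-assisted zero-error source-channel coding,''
arXiv:1308.4283.
\bibitem{NC} M.~A.~Nielsen and I.~L.~Chuang, \emph{Quantum Computation
and Quantum Information}. Cambridge University Press, 2000.
\bibitem{FW81} P.~Frankl and R.~M.~Wilson, ``Intersection theorems with
geometric consequences,'' \emph{Combinatorica}, vol.~1, 1981.
\bibitem{DHN00} P.~Diaconis, S.~Holmes and R.~M.~Neal, ``Analysis of a
nonreversible Markov chain sampler,'' \emph{Ann. Appl. Probab.}, vol.~10,
2000.
\bibitem{KS64} W.~Kautz and R.~Singleton, ``Nonrandom binary superimposed
codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~10, 1964.
\end{thebibliography}

\appendices

\section{Any number of variables}\label{app:gap}

Let $S(\rho)=-\operatorname{tr}\rho\log\rho$ be the von Neumann entropy.
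We use two standard facts \cite[Ch.~11]{NC}. First, the entropy of the
marginals of a multipartite state is a submodular set function (strong
subadditivity). Second, for states $\rho_i$ and a probability vector $q$,
\begin{equation}\label{eq:mix}
S\Big(\sum_iq_i\rho_i\Big)\le H(q)+\sum_iq_iS(\rho_i),
\end{equation}
with equality when the $\rho_i$ have orthogonal supports.

\begin{lemma}[Quantum solutions]\label{lem:q}
In the helper network, assign a unit vector $\psi_y\in\mathbb R^n$ to
each value of $Y$. Suppose $\psi_y\perp\psi_{y'}$ whenever $(y,w,x)$ and
$(y',w,x')$ have positive probability and $x\ne x'$. For a set $\A$ of
random variables, put
\[
\chi(\A)\triangleq\sum_a\Pr(\A=a)\,
S\big(\mathbb E[\psi_Y\psi_Y^{\top}\,|\,\A=a]\big).
\]
Then $(\chi(W),0)\in\R'(K)$ for every $K$.
\end{lemma}
\begin{IEEEproof}
Let $\N$ be the set of sources and auxiliary variables. Store them in
classical registers, and prepare a further register $Z$ in the pure state
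$\psi_Y$. The entropy function $g$ of the resulting state is submodular,
and for $\A\subseteq\N$,
\[
g(\A)=H(\A),\qquad g(\A,Z)=H(\A)+\chi(\A).
\]
Note that $\chi(\A)=0$ if $Y\in\A$, so $g(\N,Z)=H(\N)$.

To show that $g$ is monotone, it suffices by submodularity to check that
deleting one element from $\N\cup\{Z\}$ does not increase $g$. This is
clear unless the element is $Y$. In that case \eqref{eq:mix} gives
$\chi(\N\setminus Y)\le H(Y|\N\setminus Y)$, as required. Also, the
equality case of \eqref{eq:mix} gives $\chi(W)=H(X|W)+\chi(W,X)$, that
is, $g(X|W,Z)=0$.

Put $r=\chi(W)$. We apply the usual truncation of $Z$ to rank at most
$r$: for $\A\subseteq\N$, let $h(\A)=g(\A)$ and
\[
h(\A,U_1)=\min\{g(\A)+r,\ g(\A,Z)\}.
\]
This function is monotone. For submodularity, take two sets and write the
value of each in the form attaining the minimum. Apply submodularity of
$g$ to the two arguments of $g$. If only one argument contains $Z$, then
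$Z$ passes to the union, and any term $r$ is assigned to the
intersection. If neither contains $Z$, the first term $r$ is assigned to
the union and the second, if present, to the intersection. If both
contain $Z$, there is no term $r$. In every case the result is at least
$h$ of the union plus $h$ of the intersection.

Finally, adjoin $U_2$ as an element of rank zero. We have $h(U_1)\le r$
and $h(U_1|Y)=0$. Since $\chi(W,X)\le\chi(W)=r$, we also have
$h(X|W,U_1)=g(X|W,Z)=0$. Thus \eqref{eq:match}--\eqref{eq:cap} hold.
\end{IEEEproof}

The next lemma is a standard form of the Frankl--Wilson theorem
\cite{FW81}. We include the short proof.

\begin{lemma}\label{lem:fw}
Let $n=4p$ for an odd prime $p$. If $A\subseteq\{\pm1\}^n$ contains no
two orthogonal vectors, then $\log|A|\le0.82n+2$.
\end{lemma}
\begin{IEEEproof}
Split $A$ into four classes according to the first coordinate and the
parity of the number of negative coordinates. The inner product of two
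distinct vectors in one class is a nonzero multiple of $4$ in $(-n,n)$,
so it is not divisible by $p$. Hence, for $a$ in a class, the function
$x\mapsto1-\langle a,x\rangle^{p-1}$ over $\mathbb F_p$ is the indicator
of $a$ on that class. These functions are linearly independent, and lie
in the span of the multilinear monomials of degree less than $n/4$. There
are at most $2^{nh_b(1/4)}\le2^{0.82n}$ such monomials.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:gap}]
Let $Y$ be uniform on $\{\pm1\}^n$. With probability $\theta$,
independently of $Y$, put $W=*$ and $X=0$. Otherwise, choose $Y'$
uniformly among the sign vectors orthogonal to $Y$, let $X$ be an
independent fair bit, and put
\[
W=\begin{cases}(Y,Y')&\text{if }X=0,\\(Y',Y)&\text{if }X=1.\end{cases}
\]
Then $X$ is a function of $(Y,W)$. Given $W\ne*$, the two candidates for
$Y$ are equally likely, so $H(X|W)=1-\theta$.

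For part 1), use Lemma \ref{lem:q} with $\psi_y=y/\sqrt n$. Given $W=*$,
the average state is $1/n$ times the identity. Given any other value of
$W$, it is an equal mixture of two orthogonal pure states. Hence
$\chi(W)=\theta\log n+1-\theta$. The pair $(0,1-\theta)$ is achievable by
Slepian--Wolf coding, so it also lies in $\R'(K)$. As $\R'(K)$ is convex
and closed under increasing capacities, part 1) follows.

For part 2), we begin with the standard converse argument (cf.\
\cite{OR01}). Consider a code of length $t$ with helper message $M$, and
put $V_i=(M,Y_1^{i-1},W_1^{i-1},W_{i+1}^t)$. Then $V_i-Y_i-(W_i,X_i)$ is
a Markov chain, and
\begin{align*}
H(M)&\ge I(Y_1^t;M|W_1^t)=\textstyle\sum_iI(Y_i;V_i|W_i),\\
H(X_1^t|M,W_1^t)&\ge\textstyle\sum_iH(X_i|V_i,W_i).
\end{align*}
The second line holds because $V_i$ determines $X_1^{i-1}$. By Fano's
inequality and a uniformly random choice of $i$, for every
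$0<\eta\le2^{-4n}$ there is a Markov chain $V-Y-(W,X)$ with
\[
I(Y;V|W)\le C_1+\eta,\qquad H(X|V,W)\le2^{1-4n}.
\]

Let $A_v=\{y:\Pr(Y=y|V=v)\ge4^{-n}\}$. Call $v$ \emph{bad} if $A_v$
contains orthogonal vectors $y,y'$. Given such a $v$, each of the events
$\{W=(y,y'),X=0\}$ and $\{W=(y,y'),X=1\}$ has probability at least
$4^{-n}\cdot\frac14\cdot2^{-n}$. Since $h_b(q)\ge2\min\{q,1-q\}$, we get
$H(X|W,V=v)\ge2^{-3n-1}$. Therefore $\Pr(V\text{ is bad})\le2^{2-n}$.

For any $v$, we have $\Pr(Y\notin A_v|V=v)\le2^{-n}$. If $v$ is not bad,
Lemma \ref{lem:fw} then gives
\[
H(Y|V=v)\le1+(0.82n+2)+n2^{-n}.
\]
Averaging, and using $n\ge12$,
\[
H(Y|V)\le0.82n+3+5n2^{-n}\le0.82n+4.
\]
The event $W=*$ is independent of $(Y,V)$, so
\[
C_1+\eta\ge I(Y;V|W)\ge\theta I(Y;V)\ge\theta(0.18n-4).
\]
Letting $\eta\to0$ proves part 2). Comparing the two parts at $C_2=0$
gives the bound on $\gamma(K)$.
\end{IEEEproof}

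\section{A given number of variables}\label{app:k}

\begin{IEEEproof}[Proof of Theorem \ref{thm:k}]
Let $\N$ be the set of sources and auxiliary variables, and put
$\nu=|\N|=k+|\Ss|$. The polymatroids on $\N$ form a pointed cone in
$\mathbb R^{2^\nu-1}$. Its defining inequalities have integer coefficient
vectors of Euclidean norm at most $2$. An extreme ray satisfies $2^\nu-2$
linearly independent ones with equality. By Cramer's rule and Hadamard's
inequality, it is generated by an integer-valued polymatroid bounded by
$2^{2^\nu}$. By Carath\'eodory's theorem, the entropy function of $\N$ is
\[
H=\sum_j\lambda_jg_j,\qquad\lambda_j>0,
\]
with at most $2^\nu$ such generators $g_j$.

Let $\mathbf C\in\R_{\rm cut}$ and fix $j$. Call a link $e$ \emph{heavy}
if $|\E|C_e\ge\lambda_j$. Let $\Q(u)$ be the set of nodes, including $u$,
from which $u$ can be reached along heavy links. Extend $g_j$ to the
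messages as follows. If $e$ is heavy and leaves $u$, let $U_e$ stand for
the set of sources $Y_{\Q(u)}$. Otherwise let $U_e$ stand for the empty
set. The extension is a polymatroid in which $\In(u)$ stands for
$Y_{\Q(u)}$. It therefore satisfies \eqref{eq:enc}.

Suppose it violates \eqref{eq:dec} for a source $Y_s$ demanded at $u$.
Then $g_j(Y_s|Y_{\Q(u)})\ge1$ by integrality, so
$H(Y_s|Y_{\Q(u)})\ge\lambda_j$. But no link entering $\Q(u)$ is heavy, so
these links have total capacity less than $\lambda_j$. This contradicts
\eqref{eq:cut}.

The sum $h=\sum_j\lambda_jg_j$ of the extensions thus satisfies
\eqref{eq:match}--\eqref{eq:dec}. Only the terms with
$\lambda_j\le|\E|C_e$ contribute to $h(U_e)$, whence
$h(U_e)\le2^\nu\,2^{2^\nu}|\E|C_e\le\Lambda C_e$.
\end{IEEEproof}

\section{Binary sources}\label{app:and}

The decoding constraint says that $U_1$ reveals $Y$ on one rare event.
We will carry this conclusion over to a disjoint event of the same
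probability, merge the two events, and repeat $d$ times. Lemma
\ref{lem:move} supplies a sequence of variables that does the carrying
with little loss. Lemma \ref{lem:pack} then packs all these variables
into logarithmically many.

The first construction runs along deterministic back-and-forth paths, in
the spirit of lifted Markov chains \cite{DHN00}.

\begin{lemma}[Moving an observation]\label{lem:move}
Let $Y$ be uniform on $\{\pm1\}$ and let $0<\delta\le1/2$. There are a
random variable $\xi$ independent of $Y$, a fair bit $\Theta$ determined
by $\xi$, and functions $S_0,\ldots,S_t$ of $(Y,\xi)$ with
$t=O(\delta^{-4})$, such that $S_0=(1-\Theta)Y$, $S_t=\Theta Y$ and
\begin{equation}\label{eq:loss}
\sum_{j=1}^tI(S_{j-1};Y|S_j)\le\delta .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Fix an integer $\ell\ge2$ and put $m=3\ell^2$. Let $\Xi$ be the disjoint
union of the following directed cycles, whose points carry integer labels
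$z$.
\begin{enumerate}
\item There are $\ell$ \emph{long} cycles of length $2m$. At position
$0\le i<2m$, the label is $\max\{0,\min\{\ell,i,m-i\}\}$.
\item For each $1\le r\le\ell$, there is one \emph{short} cycle of length
$2r$. At position $0\le i<2r$, the label is $-\min\{i,2r-i\}$.
\end{enumerate}
Let $\pi$ move each point one step along its cycle, and let $\xi$ be
uniform on $\Xi$. Put $\Theta=0$ on the first half of each cycle and
$\Theta=1$ on the second half. With $R_j=Yz(\pi^j\xi)$, our sequence is
\[
(1-\Theta)Y,\ R_0,\ R_1,\ \ldots,\ R_m,\ \Theta Y .
\]

\emph{Inner steps.} The law of $(Y,R_{j-1},R_j)$ does not depend on $j$,
so it suffices to bound $I(R_0;Y|R_1)$. Define
\[
G(a,b)=(a+b)\,h_b\Big(\frac a{a+b}\Big),\qquad\phi(x)=G(\ell,x).
\]
The function $G$ is homogeneous and increasing in each argument. Also
$\phi$ is concave, with $\phi(0)=0$ and $\phi(\ell)=2\ell$. If a
vector-valued function $\zeta$ on $\Xi$ takes the value $u$ exactly
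$c(u)$ times, then
\[
|\Xi|\,H(Y|Y\zeta(\xi))=c(0)+\sum_{\{u,-u\},\,u\ne0}G(c(u),c(-u)).
\]

For $1\le s\le\ell$, the label steps from $s-1$ to $s$ at $\ell$ points
of $\Xi$, and from $-(s-1)$ to $-s$ at $\ell-s+1$ points. The reverse
steps have the same counts. The only other steps are $0\to0$, at $c_0$
points say, and $\ell\to\ell$. Hence
\[
|\Xi|\,H(Y|R_0,R_1)=c_0+2\sum_{i=1}^{\ell}\phi(i).
\]
The label $0$ occurs $c_0+2\ell$ times. For $0<s<\ell$, the label $s$
occurs $2\ell$ times and $-s$ occurs $2(\ell-s)+1$ times. The label
$\ell$ occurs at most $m\ell$ times and $-\ell$ occurs once. Hence
\[
|\Xi|\,H(Y|R_1)\le c_0+\phi(\ell)
+2\sum_{i=1}^{\ell-1}\phi(i+\tfrac12)+G(m\ell,1).
\]
Subtracting,
\begin{multline*}
|\Xi|\,I(R_0;Y|R_1)\le G(m\ell,1)-\phi(1)\\
+\sum_{i=1}^{\ell-1}\big[2\phi(i+\tfrac12)-\phi(i)-\phi(i+1)\big].
\end{multline*}
The last sum is an alternating sum of successive half-unit increments of
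$\phi$. These are nonnegative and decreasing, so the sum is at most
$\phi(\frac32)-\phi(1)\le\phi(1)$. Moreover,
$G(a,1)\le\log(e(a+1))$ and $|\Xi|\ge2m\ell$. The $m$ inner steps
therefore contribute at most $\log(e(m\ell+1))/(2\ell)$ to
\eqref{eq:loss}.

\emph{End steps.} The identity $R_0=\ell(1-\Theta)Y$ can fail only on the
short cycles and at $2\ell-1$ positions of each long cycle. These are
$3\ell^2$ points, of total probability at most $1/(2\ell)$. The same
holds for $R_m=\ell\Theta Y$. By Fano's inequality, both
$H((1-\Theta)Y|R_0)$ and $H(R_m|\Theta Y)$ are $O(\ell^{-1}\log\ell)$,
and they bound the two end terms of \eqref{eq:loss}.

The total is $O(\ell^{-1}\log\ell)$. It is at most $\delta$ for some
$\ell=O(\delta^{-2})$, and then $t=m+2=O(\delta^{-4})$.
\end{IEEEproof}

The second construction combines additive secret sharing with the
cover-free families of \cite{KS64}.

\begin{lemma}[Packing]\label{lem:pack}
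Let $V_1,\ldots,V_M$, with $M\ge2$, be jointly distributed with
$(Y,W,X)$. There is a family $K$ of $O(\log M)$ auxiliary variables with
the following property. For every polymatroid $h$ satisfying
\eqref{eq:match} and $h(U_1|Y)=0$, there are numbers $f(V_i)\le h(U_1)$
such that for all $i,j$,
\begin{align}
f(V_j)&\ge I_h(X,W;U_1)-I(X,W;Y|V_j),\label{eq:start}\\
f(V_j)&\ge f(V_i)-I(V_i;Y|V_j).\label{eq:step}
\end{align}
Moreover, if $a,b,c$ are distinct and $I(V_a;V_b|V_c)=I(V_c;Y)=0$, then
\begin{equation}\label{eq:merge}
f(V_j)\ge f(V_a)+f(V_b)-I(V_a,V_b,V_c;Y|V_j).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Choose sets $T_1,\ldots,T_M\subseteq\{1,\ldots,k\}$ so that none is
contained in a union of at most four others. Independent uniformly random
sets fail with probability at most $M^5(31/32)^k$, so $k=O(\log M)$
suffices.

Regard all the $V_i$ as taking values in one group $\mathbb Z_q$. Using
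fresh randomness for each $i$, split $V_i$ into shares indexed by $T_i$,
uniformly distributed subject to having sum $V_i$. Let $K_u$ be the tuple
of all shares with index $u$. For a set $T$ of indices, write
$K_T=(K_u,u\in T)$ and $J(T)=\{i:T_i\subseteq T\}$. Then $K_T$ is
equivalent to $V_{J(T)}$ together with
\[
N(T)=\sum_i|T\cap T_i|-|J(T)|
\]
uniform symbols, which are independent of each other, of the sources and
of all the $V_i$. Thus, for any set $\A$ of sources,
\begin{equation}\label{eq:shares}
H(\A,K_T)=H(\A,V_{J(T)})+N(T)\log q .
\end{equation}
In particular, $I(\A,K_T;Y)=I(\A,V_{J(T)};Y)$. Also, if $T$ is a union of
at most four of the $T_i$, then $J(T)$ consists of exactly their indices.

Now let $\A,\B$ be sets of sources and auxiliary variables, and put
$F(\A)=I_h(\A;U_1)$. Since $h(U_1|Y)=0$, we have
$I_h(\A;U_1|\B)\le I(\A;Y|\B)$. Hence
\begin{equation}\label{eq:dp}
F(\A)\le F(\A\cup\B)\le F(\B)+I(\A;Y|\B).
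\end{equation}
Define $f(V_i)=F(K_{T_i})$, which is at most $h(U_1)$. Taking
$\B=K_{T_j}$ in \eqref{eq:dp} and using \eqref{eq:shares} gives
\eqref{eq:start} and \eqref{eq:step}.

For \eqref{eq:merge}, let $T=T_a\cup T_c$ and $T'=T_b\cup T_c$. The
values of $J$ at $T$, $T'$, $T\cap T'$ and $T\cup T'$ are $\{a,c\}$,
$\{b,c\}$, $\{c\}$ and $\{a,b,c\}$. The terms $N(\cdot)$ therefore cancel
in
\begin{multline*}
H(K_T)+H(K_{T'})-H(K_{T\cap T'})-H(K_{T\cup T'})\\
=I(V_a;V_b|V_c)=0 .
\end{multline*}
Submodularity of $h$ on $(K_T,U_1)$ and $(K_{T'},U_1)$ now gives
\[
F(K_T)+F(K_{T'})\le F(K_{T\cap T'})+F(K_{T\cup T'}).
\]
The left side is at least $f(V_a)+f(V_b)$. By \eqref{eq:dp} and
\eqref{eq:shares}, the first term on the right is at most $I(V_c;Y)=0$,
and the second is at most $f(V_j)+I(V_a,V_b,V_c;Y|V_j)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:and}]
Apply Lemma \ref{lem:move} with $\delta=\eta/d$. Let $\xi_1,\ldots,\xi_d$
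be independent copies of $\xi$, independent of $Y$, with corresponding
bits $\boldsymbol\Theta=(\Theta_1,\ldots,\Theta_d)$. For $0\le i\le d$,
define
\[
D_i=\{\Theta_{i+1}=\cdots=\Theta_d=0\},\qquad E_i=Y\mathbf 1_{D_i},
\]
so that $\Pr(D_i)=2^{i-d}$. We may take $W=\mathbf 1_{D_0}$, since this
gives the sources the required distribution. For $1\le i\le d$ and
$0\le j\le t$, put
\[
S_{i,j}=\begin{cases}S_j(Y,\xi_i)&\text{on }D_i,\\
*&\text{otherwise.}\end{cases}
\]
Apply Lemma \ref{lem:pack} to the list consisting of $\boldsymbol\Theta$,
all $E_i$ and all $S_{i,j}$. The list has $O(d^5/\eta^4)$ entries, so $K$
has $O(\log(d/\eta))$ members.

Let $h$ satisfy \eqref{eq:match}--\eqref{eq:cap}. Then
$h(X|W,U_1)\le h(U_2)\le C_2$. As $E_0$ determines $(X,W)$,
\eqref{eq:start} gives
\[
f(E_0)\ge H(X|W)-h(X|W,U_1)\ge2^{-d}-C_2 .
\]

Fix $1\le i\le d$. The variable $S_{i,0}$ determines $E_{i-1}$, so
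$f(S_{i,0})\ge f(E_{i-1})$ by \eqref{eq:step}. The event $D_i$ is
independent of $(Y,\xi_i)$ and is determined by each $S_{i,j}$. Hence
\[
I(S_{i,j-1};Y|S_{i,j})=2^{i-d}I(S_{j-1};Y|S_j),
\]
and \eqref{eq:step} and \eqref{eq:loss} give
\[
f(S_{i,t})\ge f(E_{i-1})-2^{i-d}\delta .
\]

Given any value of $\boldsymbol\Theta$, at least one of $E_{i-1}$ and
$S_{i,t}$ is constant, so they are conditionally independent. Both are
functions of $(E_i,\boldsymbol\Theta)$, and
$I(\boldsymbol\Theta;Y)=I(\boldsymbol\Theta;Y|E_i)=0$. Thus
\eqref{eq:merge}, with $V_c=\boldsymbol\Theta$, yields
\[
f(E_i)\ge f(E_{i-1})+f(S_{i,t})\ge2f(E_{i-1})-2^{i-d}\delta .
\]
In other words, $2^{d-i}f(E_i)$ decreases by at most $\delta$ when $i$
increases by one. Consequently,
\[
C_1\ge f(E_d)\ge2^df(E_0)-d\delta\ge1-2^dC_2-\eta ,
\]
which proves the theorem.
\end{IEEEproof}

\end{document}
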